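# Valid Bootstrapping in Contextual Bandits at Optimal Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Bootstrap confidence bounds, like most statistical procedures, are proved valid for arms chosen before any reward is seen. A bandit algorithm chooses arms in response to rewards. Tang et al. (2021) bridge this gap by dividing the significance level by a factor exponential in the number of arms. We determine, up to logarithmic factors, how much regret is needed to reduce or remove such a correction. Say that an algorithm has distortion $\mu$ if every fixed-design guarantee holds on its full history after a shift of $\mu$ standard errors. In dimension $d$, with $T\ge d^4$ rounds and $1\le\mu\le\sqrt d$, the minimax regret at distortion $\mu$ is $d^{3/4}\sqrt{T/\mu}$ for a fixed finite arm set, $d\sqrt T/\mu$ for changing finite arm sets, and $d^{3/2}\sqrt T/\mu$ for arbitrary arm sets. At a further logarithmic cost, our algorithms make all fixed-design procedures asymptotically valid at their nominal level. The lower bounds apply to every algorithm and are witnessed by ordinary least squares confidence bounds. In particular, a correction exponential in $d$ is unavoidable at the classical minimax rates.

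## Introduction

An upper confidence bound (UCB) for a linear contextual bandit can be estimated from past rewards by the multiplier bootstrap (Hao et al. 2019; Tang et al. 2021). Its guarantee assumes a *fixed design*, that is, an arm sequence that does not depend on the reward noise. The same assumption underlies the $t$-tests, permutation tests and regression intervals that analysts apply to the logs of deployed bandits. The following example shows what can go wrong.

**Example 1.** *Let $m=\lfloor T/(2d)\rfloor$. For each basis vector $e_i\in\mathbb R^d$, there are $m$ rounds that offer only $e_i$ and $m$ rounds that offer $\{e_i,0\}$. Any remaining rounds offer only $0$. Arm $x$ pays $x^\top\theta$ plus standard normal noise. We want a UCB for the further arm $\mathbf 1/\sqrt d$, where $\mathbf 1=(1,\dots,1)$.*

A good algorithm stops choosing $e_i$ when its rewards look low, so unlucky estimates are left uncorrected. The resulting biases share a sign. They add up over $d$ coordinates, while the standard error of their sum grows only as $\sqrt d$. The next example gives a general remedy.

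**Example 2.** *The BootLinUCB framework of Tang et al. (2021) accepts a quantile oracle that is valid under a fixed design. With $A$ arms, its analysis multiplies the oracle's failure probability in round $t$ by $\binom{t+A-2}{A-1}$, the number of possible vectors of pull counts. The oracle is therefore run at a level of order $t^{-A}$, and the stated regret is $O(A\sqrt T\ln^2T)$. Their experiments instead use the level $1/\sqrt{t+2}$.*

This paper asks whether a bandit algorithm can learn efficiently while keeping fixed-design inference valid on its own data. There are two challenges: *(1) an upper bound must protect procedures that the algorithm knows nothing about, (2) a lower bound must defeat algorithms that deliberately cancel their own bias.* Our contributions are:

- We define the *distortion* of an algorithm and determine the minimax regret at each distortion $\mu\ge1$, up to logarithms. Bounded distortion multiplies the minimax regret by $d^{1/4}$ for a fixed finite arm set, and by $\sqrt d$ for changing or infinite arm sets.
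- We give matching algorithms. With changing finite arm sets, regret $\widetilde O(d\sqrt T)$ suffices for every oracle of level $\alpha$ to fail with probability at most $\alpha+o(1)$. One may assume $d\le A$ in Example 2, so its correction can be dropped at the same regret, up to logarithms.
- We prove that on Example 1, every algorithm with regret $O(\sqrt{dT})$ underestimates the arm $\mathbf 1/\sqrt d$ by $\Omega(\sqrt d)$ standard errors for some $\theta$, once $d$ is large. The bootstrap UCB then needs a level exponentially small in the number of arms.

## Related Work

Earlier work falls into three lines: the *correction line*, the *stability line* and the *privacy line*.

The correction line takes the sampling rule as given. Adaptive sampling biases sample means (Nie et al. 2018; Shin, Ramdas, and Rinaldo 2019). One can respond by widening the confidence set (Abbasi-Yadkori, Pál, and Szepesvári 2011) or changing the estimator (Deshpande et al. 2018; Hadad et al. 2021). Lattimore (2023) constructs an adaptive design under which least squares errs by order $\sqrt d$ standard errors; see also Chandak et al. (2026). That result exhibits one bad sampling rule. We show that every rule with minimax regret is bad in this sense. A different trade-off, between regret and the precision of valid inference, is studied in *Optimal Regret-Inference Tradeoffs in Bandits* (2026). One can also hide some rewards from the learner and analyze only those. Our question concerns the full history.

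The stability line shows that particular algorithms satisfy the condition of Lai and Wei (1982), so that least squares is asymptotically normal (Khamaru and Zhang 2024). Praharaj and Khamaru (2025) show that several minimax optimal optimistic algorithms violate this condition. Our guarantees hold at a finite horizon, uniformly over instances and procedures. Our impossibility results are not tied to a family of algorithms.

The privacy line is closest to this paper. Neel and Roth (2018) collect data with a differentially private algorithm and then correct arbitrary $p$-values. Their correction is bounded when the privacy parameter is of order $T^{-1/2}$. For $d$ orthogonal arms, pure privacy at that level forces regret of order $d\sqrt T$ (Azize and Basu 2022), whereas the optimal rate turns out to be $d^{3/4}\sqrt T$. Replicable bandits (Esfandiari et al. 2023) also have small distortion, and our lower bounds apply to them.

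We borrow several tools from this line. Comparing a noisy statistic with its population version underlies perfect generalization (Cummings et al. 2016) and typical stability (Bassily and Freund 2016). Our measure of distortion has the form of Gaussian differential privacy (Dong, Roth, and Su 2022), and Lemma 1 adapts its composition argument (Smith and Thakurta 2022). We also use tree aggregation (Dwork et al. 2010; Chan, Shi, and Song 2011; Shariff and Sheffet 2018) and selection by noisy halving (Steinke 2025). Our Bayesian lower bounds are relatives of fingerprinting arguments (Bun, Ullman, and Vadhan 2014). To our knowledge, the trade-offs in Theorem 1 are new.

## Contextual Bandit Model

We identify an arm with its feature vector. The arm sets $\mathcal A_1,\dots,\mathcal A_T$ are nonempty compact subsets of the unit ball of $\mathbb R^d$. They are fixed in advance and revealed one at a time. In round $t$ the decision maker selects $x_t\in\mathcal A_t$ and receives
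$$r_t=x_t^\top\theta+\varepsilon_t,\qquad \varepsilon_t=w_t(x_t,U_t),$$
where $\|\theta\|\le1$ and the seeds $U_1,\dots,U_T$ are independent. We assume $\mathbb E\exp(u\,w_t(x,U_t))\le e^{u^2/2}$ for all $u,x,t$. The noise may be asymmetric, and its law may depend on the arm and the round. The history is $\mathcal H=(x_t,r_t)_{t\le T}$, and the regret is
$$\mathcal R_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal A_t}x^\top\theta-x_t^\top\theta\Big).$$

We consider three classes of instances:

- **Fixed finite:** every round offers the same set of at most $A$ arms.
- **Changing finite:** every round offers at most $A$ arms.
- **Arbitrary:** the arm sets are unrestricted.

We write $\Phi$ for the standard normal distribution function and $V^+$ for the pseudoinverse of $V$. The notations $\widetilde O$ and $\widetilde\Theta$ hide powers of $\ln(AdT/\delta)$, where $\delta$ is a failure probability. For the arbitrary class, set $A=1$ inside logarithms.

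## Algorithmic Framework

We first define distortion and state the main theorem. We then give the principle behind all of our algorithms.

### Distortion

**Definition 1.** *An algorithm has distortion $(\mu,\delta)$ on a class if the following holds for every instance in the class and every $\alpha\in(0,1)$. Let $F$ be an event determined by $\mathcal H$ and by independent auxiliary randomness. Suppose $\mathbb P[F]\le\alpha$ under every deterministic arm sequence with $x_t\in\mathcal A_t$. Then, under the algorithm,*
$$\mathbb P[F]\le\Phi\big(\Phi^{-1}(\alpha)+\mu\big)+\delta .$$

Think of $F$ as the event that a procedure makes a false statement, for example that a bootstrap UCB computed in round $t$ lies below the true mean. The right-hand side is at most $\alpha+\mu/\sqrt{2\pi}+\delta$. For large $\mu$, a constant failure probability is recovered by running the procedure at level $e^{-O(\mu^2)}$.

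**Theorem 1.** *Let $2\le d\le A$, $T\ge d^4$, $\mu\ge1$ and $1/T\le\delta\le1/4$. Among algorithms with distortion $(\mu,\delta)$, the smallest worst-case expected regret is as follows.*

| Arm sets | Minimax regret at distortion $(\mu,\delta)$ |
|---|---|
| Fixed finite | $\widetilde\Theta\big(\sqrt{dT}+d^{3/4}\sqrt{T/\mu}\big)$ |
| Changing finite | $\widetilde\Theta\big(\sqrt{dT}+d\sqrt T/\mu\big)$ |
| Arbitrary, whether fixed or changing | $\widetilde\Theta\big(d\sqrt T+d^{3/2}\sqrt T/\mu\big)$ |

**Remark:** All proofs are in the appendix. The first term in each row is the classical minimax rate. The lower bounds lose no logarithms. The upper bounds also hold for $\mu=1/\ln T$, so vanishing distortion costs only logarithmic factors more than bounded distortion.

### Blurred Algorithms

A *blurred* algorithm alternates between pulling arms and making a bounded number of *releases*. The $j$-th release is $\rho_j=f_j+g_j$, where $f_j$ is a vector statistic of the rewards so far and $g_j$ is a fresh standard normal vector. The next step, whether an arm to pull or a statistic to compute, is determined by the arm sets and the earlier releases alone.

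Let $f_j^0$ be the value of $f_j$ when each reward $r_t$ is replaced by its mean $x_t^\top\theta$. Define the *leakage* as $\sum_j\|f_j-f_j^0\|^2$.

**Lemma 1.** *Suppose that on every instance of a class, the leakage of a blurred algorithm is at most $\mu^2$ with probability at least $1-\delta$. Then the algorithm has distortion $(\mu,\delta)$ on that class.*

**Remark:** Releasing each reward separately, with added noise of standard deviation $s$, leaks about $T/s^2$. We will release enough to learn while leaking only $\widetilde O(d/s^2)$.

## Low-Distortion Algorithms

Fix $\mu>0$ and $\delta\in(0,1)$. Throughout this section,
$$\iota=\ln(20AdT^2/\delta),\qquad k=\lfloor\log_2T\rfloor+1\le\iota,\qquad s=1+2\sqrt{d\iota^3}/\mu .$$

### Fixed Arm Set

For every finite $B\subset\mathbb R^d$, the Kiefer–Wolfowitz theorem provides a *G-optimal design*. This is a distribution $\pi$ on at most $d^2$ points of $B$ such that $G=\sum_x\pi(x)xx^\top$ has range $\operatorname{span}B$ and $\|x\|_{G^+}^2\le d$ on $B$ (Lattimore and Szepesvári 2020, Theorem 21.1).

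Phased elimination with blurred estimates would multiply the regret by $s$. Algorithm 1 instead stops eliminating after about $T/s$ rounds. From then on it needs only one good arm, which it can identify with logarithmically many scalar releases.

**Algorithm 1** (blurred elimination; halts after $T$ pulls). Start with $B=\mathcal A_1$.

1. For $j=1,2,\dots$, put $n_j=2^jd^2$ and $\eta_j=\sqrt{2\iota d/n_j}$, and do the following.
   - Pull each $x\in B$ exactly $\lceil n_j\pi(x)\rceil$ times, where $\pi$ is G-optimal for $B$.
   - From these pulls alone, form $V_j=\sum x_tx_t^\top$ and $\hat\theta_j=V_j^+\sum x_tr_t$.
   - If $n_j\ge T/s$, set $J=j$ and go to step 2.
   - Release $\rho=s^{-1}V_j^{1/2}\hat\theta_j+g$, and put $\tilde\theta_j=s(V_j^+)^{1/2}\rho$.
   - Keep the arms of $B$ whose value $x^\top\tilde\theta_j$ is within $4s\eta_j$ of the largest.
2. Put $\nu=4\eta_J\sqrt\iota/\mu$. While $|B|>1$, split $B$ as evenly as possible into $B',B''$ and release the scalar
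$$\nu^{-1}\Big(\max_{x\in B'}x^\top\hat\theta_J-\max_{x\in B''}x^\top\hat\theta_J\Big)+g .$$
Replace $B$ by $B'$ if the release is positive, and by $B''$ otherwise.
3. Pull the remaining arm in all later rounds.

**Theorem 2.** *On the fixed finite class, Algorithm 1 has distortion $(\mu,\delta)$. With probability at least $1-\delta$,*
$$\mathcal R_T=\widetilde O\Big(d^2+(1+\mu^{-1})\big(\sqrt{dT}+d^{3/4}\sqrt{T/\mu}\big)\Big).$$

### Changing Arm Sets

When arm sets change, the algorithm cannot commit to one arm and must maintain an estimate of $\theta$. We use tree aggregation, with the noise at each node shaped by the current design matrix.

Consider a *stream* $(x_i,r_i)_{i\le n}$ with $n\le T$, and put $V_i=I+\sum_{l\le i}x_lx_l^\top$. Let $I(i)=\{i-2^v+1,\dots,i\}$, where $2^v$ is the largest power of two dividing $i$. After item $i$, release
$$\rho_i=s^{-1}V_i^{-1/2}\sum_{l\in I(i)}x_lr_l+g_i .$$
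By binary expansion, each prefix $\{1,\dots,p\}$ is a disjoint union of blocks $I(i)$, $i\in P(p)$, with $|P(p)|\le k$. The blurred estimate after $p$ items is
$$\tilde\theta_p=sV_p^{-1}\sum_{i\in P(p)}V_i^{1/2}\rho_i .$$
Writing $W_i=\sum_{l\in I(i)}x_l\varepsilon_l$, we have
$$\tilde\theta_p-\theta=V_p^{-1}\Big(-\theta+\sum_{i\in P(p)}\big(W_i+sV_i^{1/2}g_i\big)\Big).\tag{1}$$

**Lemma 2.** *For a stream of deterministic length with adaptively chosen features, with probability at least $1-ke^{-\iota}$, every $\|W_i\|^2_{V_i^{-1}}$ is at most $3d\iota$ and the leakage is at most $3d\iota^2/s^2$.*

We insert this estimate into the layered scheme of Auer (2002) and Chu et al. (2011), and into LinUCB.

**Algorithm 2** (finite arm sets). Put $\beta=3s\iota$. Maintain $k$ streams, with current matrices $V^{(l)}$ and blurred estimates $\tilde\theta^{(l)}$. In round $t$, set $B=\mathcal A_t$. For $l=1,\dots,k$:

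- If some $x\in B$ has $\|x\|_{(V^{(l)})^{-1}}>2^{-l}$, pull it, append the observation to stream $l$, and end the round.
- Otherwise, keep the arms of $B$ whose value $x^\top\tilde\theta^{(l)}$ is within $2\beta2^{-l}$ of the largest.

If all layers are passed, pull an arm of $B$ without appending it to a stream. Ties are broken by a fixed rule.

**Algorithm 3** (arbitrary arm sets). Put $\beta=5s\sqrt{d\iota^3}$. Maintain one stream containing all rounds, and pull
$$x_t\in\arg\max_{x\in\mathcal A_t}\Big(x^\top\tilde\theta_{t-1}+\beta\|x\|_{V_{t-1}^{-1}}\Big).$$

**Theorem 3.** *Algorithms 2 and 3 have distortion $(\mu,\delta)$ on the changing finite class and the arbitrary class, respectively. With probability at least $1-\delta$, their regrets are respectively*
$$\widetilde O\big(\sqrt{dT}+d\sqrt T/\mu\big)\qquad\text{and}\qquad\widetilde O\big(d\sqrt T+d^{3/2}\sqrt T/\mu\big).$$

**Remark:** The guarantee concerns the entire history with its original rewards. The analyst needs no knowledge of the streams, the blurring noise or the algorithm.

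## Lower Bounds

In this section the noise is standard normal. Put
$$V=\sum_{t\le T}x_tx_t^\top,\qquad S=\sum_{t\le T}x_tr_t,\qquad \hat\theta=V^+S .$$
For nonzero $x$ in the range of $V$, define
$$Z(x)=\frac{x^\top(\theta-\hat\theta)}{\|x\|_{V^+}},$$
and put $Z(x)=0$ otherwise. Under a fixed design, $\mathbb P[Z(x)\ge b]\le\Phi(-b)$ for $b>0$, even if $x$ depends on $V$ and $\theta$. The exact fixed-design UCB at level $\alpha$, which the bootstrap tries to estimate, fails when $Z(x)>\Phi^{-1}(1-\alpha)$.

### Low Regret Forces Underestimation

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $T\ge d^4$ and $L\ge1$. In each case below, consider any algorithm with $\mathbb E\mathcal R_T\le R$ for all $\|\theta\|\le1$. Then $\mathbb P[Z(x)\ge b]\ge0.9$ for some such $\theta$.*

*(a) Every round offers $\{e_1,\dots,e_d\}$, $R=L\sqrt{dT}$, $L\le cd^{1/4}$ and $b=c\sqrt d/L^2$. Here $x$ is a function of $V$. If also $\mathbb P[\mathcal R_T>R]\le1/T$ for all $\|\theta\|\le1$, one may take $x=\mathbf 1/\sqrt d$.*

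*(b) The arm sets are those of Example 1, $R=L\sqrt{dT}$, $L\le c\sqrt d$, $b=c\sqrt d/L$ and $x=\mathbf 1/\sqrt d$.*

*(c) Every round offers the unit ball, $R=Ld\sqrt T$, $L\le c\sqrt d$ and $b=c\sqrt d/L$. Here $x$ is a function of $V$ and $\theta$. If the first rounds instead force $\lceil T/(2d)\rceil$ pulls of each $e_i$, one may take $x$ to be the optimal arm $\theta/\|\theta\|$.*

**Remark:** An algorithm is $\rho$-replicable if two runs with shared internal randomness and independent noise select the same arms with probability at least $1-\rho$. The arms of the second run are independent of the noise of the first, so such an algorithm has distortion $(0,\rho)$. Thus, for $\rho\le1/4$ and $T\ge d^4$, replicability requires regret $\Omega(d^{3/4}\sqrt T)$, $\Omega(d\sqrt T)$ and $\Omega(d^{3/2}\sqrt T)$ on the three classes.

### Consequence for the Bootstrap

Let $\hat\varepsilon_t=r_t-x_t^\top\hat\theta$. Let $\hat q(x,1-\alpha)$ be the conditional $(1-\alpha)$-quantile of $\sum_t\omega_t\,x^\top V^{-1}x_t\,\hat\varepsilon_t$, where the $\omega_t$ are independent uniform signs.

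**Corollary 1.** *In Theorem 4(b), suppose $\ln(1/\alpha)<c^2d/(32L^2)$. Then, for some $\|\theta\|\le1$, the bootstrap UCB $x^\top\hat\theta+\hat q(x,1-\alpha)$ lies below $x^\top\theta$ with probability at least $0.8$.*

**Remark:** Example 1 has $d+2$ arms in total. So the exponential dependence on the number of arms in Example 2 is necessary for any algorithm with regret $O(\sqrt{dT})$.

### Small Distortion

For changing finite arm sets, the trade-off continues below $\mu=1$ and holds in every dimension.

**Theorem 5.** *There is an absolute constant $c>0$ such that the following holds for all $d\ge1$ and $1\le L\le c(T/d^2)^{1/3}$. Suppose that on Example 1, for all $\|\theta\|\le1$, an algorithm has expected regret at most $L\sqrt{dT}$ and distortion $(\mu,1/T)$. Then $\mu\ge c\sqrt d/L$.*

**Remark:** Even for $d=1$, regret $O(\sqrt T)$ is therefore incompatible with distortion $(o(1),1/T)$.

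## Conclusion

Fixed-design inference, including the multiplier bootstrap, can be made valid on the full history of a linear bandit with regret of order $\sqrt T$ up to logarithms. The necessary and sufficient cost in the dimension is a factor $d^{1/4}$ for a fixed finite arm set, and $\sqrt d$ for changing or infinite arm sets. Our algorithms use a known bound on the noise scale and assume that arm sets do not react to rewards. We have not optimized the constants, the logarithms or the condition $T\ge d^4$. For polynomially small $\mu$, we proved a matching lower bound only for changing finite arm sets.

## Appendix: Proofs

### Proof of Lemma 1

Fix an instance. Let $U$ collect the noise seeds and the auxiliary randomness of $F$. By padding with trivial releases and coordinates, assume there are exactly $N$ releases, all of the same dimension.

The arms are functions of the releases, so the history is a function of $(U,\rho)$. Also, $f_j^0$ is a function of $\rho_{<j}$, and $v_j=f_j-f_j^0$ is a function of $(U,\rho_{<j})$. Define
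$$v_j'=v_j\,\mathbb 1\Big\{\sum_{i\le j}\|v_i\|^2\le\mu^2\Big\}.$$
Append a dummy release with $f^0_{N+1}=0$, and choose $v'_{N+1}$ along a fixed direction so that $\sum_{j\le N+1}\|v_j'\|^2=\mu^2$.

Consider two laws of $(U,\rho)$. Under $P'$, we have $\rho_j=f_j^0+v_j'+g_j$. Under $Q$, we have $\rho_j=f_j^0+g_j$.

With the same $U$ and $g$, the true run and the $P'$ run have the same history whenever the true leakage is at most $\mu^2$. Hence $\mathbb P[F]\le P'[F]+\delta$. Under $Q$, the releases and therefore the arms are independent of $U$. Conditioning on the arms gives $Q[F]\le\alpha$.

The likelihood ratio is
$$\frac{dP'}{dQ}=e^{Y-\mu^2/2},\qquad Y=\sum_{j\le N+1}\langle v_j',\rho_j-f_j^0\rangle .$$
Under $Q$, the vector $\rho_j-f_j^0$ is standard normal given $(U,\rho_{<j})$. Successive conditioning gives $\mathbb E_Q\,e^{uY-u^2\mu^2/2}=1$ for every real $u$, so $Y\sim\mathcal N(0,\mu^2)$. The Neyman–Pearson lemma now yields $P'[F]\le\Phi(\Phi^{-1}(\alpha)+\mu)$. ∎

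### Proof of Theorem 2

At most $k$ phases are completed, and there are at most $\lceil\log_2A\rceil\le2\iota$ halving steps. Given the past, each phase has a fixed design, with $\|x\|^2_{V_j^+}\le d/n_j$ for active arms. By sub-Gaussian tail bounds, the following hold together with probability at least $1-8AdTe^{-\iota}\ge1-\delta$:

- $\|V_j^{1/2}(\hat\theta_j-\theta)\|^2\le2d\iota$ in each completed phase, since each coordinate is 1-sub-Gaussian;
- $|x^\top(\hat\theta_j-\theta)|\le\eta_j$ and $|x^\top(\tilde\theta_j-\hat\theta_j)|\le s\eta_j$ for every active $x$, whenever these estimates are defined;
- $|g|\le\sqrt{2\iota}$ in each halving step.

We work on this event.

*Leakage.* The phases leak at most $2kd\iota/s^2\le\mu^2/2$. Each difference of maxima in step 2 is within $2\eta_J$ of its noiseless value. So step 2 leaks at most $2\iota(2\eta_J/\nu)^2=\mu^2/2$. Lemma 1 gives the distortion.

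*Regret.* The blurred estimates err by at most $2s\eta_j$ on active arms. An optimal arm therefore survives step 1, and every survivor of the elimination in phase $j$ has gap at most $8s\eta_j$.

Phase $j$ has at most $2n_j$ rounds, so phase 1 costs at most $8d^2$. Phase $j\ge2$ costs at most $16sn_j\eta_{j-1}$ and is entered only if $n_{j-1}<T/s$. These costs grow geometrically and sum to $O(\sqrt{s\iota dT})$.

Each halving step lowers the best remaining mean by at most $2\eta_J+\nu\sqrt{2\iota}$. Since $\eta_J\le\sqrt{2\iota ds/T}$, step 3 costs $O\big(\iota^2(1+\mu^{-1})\sqrt{s\iota dT}\big)$. Substituting $s$ proves the claim. ∎

### Proof of Lemma 2

Fix a block $I(i)=\{p+1,\dots,i\}$. For each $u\in\mathbb R^d$, the variable $\exp\big(u^\top W_i-\tfrac12u^\top(V_i-V_p)u\big)$ has conditional mean at most one given the past at item $p$. Integrate over $u\sim\mathcal N(0,V_p^{-1})$, as in Abbasi-Yadkori, Pál, and Szepesvári (2011). It follows that
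$$\exp\Big(\tfrac12\|W_i\|_{V_i^{-1}}^2\Big)\Big(\frac{\det V_p}{\det V_i}\Big)^{1/2}$$
also has conditional mean at most one.

Blocks of equal length are disjoint, so the product of these variables over all blocks of one length has mean at most one. By Markov's inequality, with probability at least $1-e^{-\iota}$ the sum over these blocks satisfies
$$\sum_i\|W_i\|^2_{V_i^{-1}}\le\ln\det V_n+2\iota\le d\ln(1+T)+2\iota\le3d\iota .$$
There are at most $k$ block lengths, and the leakage equals $s^{-2}\sum_{i\le n}\|W_i\|^2_{V_i^{-1}}$. ∎

### Proof of Theorem 3

We use the elliptical potential inequality
$$\sum_{i\le n}\|x_i\|^2_{V_{i-1}^{-1}}\le2\ln\det V_n\le2d\iota.\tag{2}$$
It follows from the matrix determinant lemma and the bound $u\le2\ln(1+u)$ on $[0,1]$.

*Algorithm 3.* With probability at least $1-\delta$, Lemma 2 holds and $\|g_i\|^2\le2d\iota$ for all $i$. The leakage is then at most $\mu^2$, so Lemma 1 applies. Since $V_i\preceq V_p$ for $i\le p$, equation (1) gives
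$$\|\tilde\theta_p-\theta\|_{V_p}\le1+k\big(\sqrt{3d\iota}+s\sqrt{2d\iota}\big)\le\beta .$$
By optimism, round $t$ costs at most $2\beta\|x_t\|_{V_{t-1}^{-1}}$. By (2), $\mathcal R_T\le2\beta\sqrt{2d\iota T}=\widetilde O(sd\sqrt T)$.

*Algorithm 2.* Reveal the randomness one stream at a time. The rounds and features of stream 1 are deterministic. Once the seeds and Gaussian vectors of streams $1,\dots,l-1$ are revealed, the rounds and features of stream $l$ are determined. Its own seeds and Gaussian vectors have not been revealed, and they keep their independent laws. Conditionally, stream $l$ therefore has a fixed design.

Apply Lemma 2 conditionally to each stream. Except with probability $k^2e^{-\iota}$, the total leakage is at most $3d\iota^3/s^2\le\mu^2$.

For fixed $t$, $l$ and $x\in\mathcal A_t$, write $w=\|x\|_{(V^{(l)})^{-1}}$. By (1), $x^\top(\tilde\theta^{(l)}-\theta)$ is the sum of a term of size at most $w$ and a conditionally sub-Gaussian term with variance proxy $(1+ks^2)w^2$. Its absolute value exceeds $\beta w$ with probability at most $2e^{-\iota}$. All the failure probabilities sum to at most $\delta$.

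Outside these failures, an optimal arm survives every layer, and survivors of layer $l$ have gap at most $4\beta2^{-l}$. An arm appended to stream $l$ therefore has gap at most $8\beta2^{-l}\le8\beta w$. This includes $l=1$, because all gaps are at most 2. Rounds that pass every layer cost at most $4\beta$ in total. Applying (2) to each stream and using Cauchy–Schwarz,
$$\mathcal R_T\le8\beta\sqrt{2kd\iota T}+4\beta=\widetilde O(s\sqrt{dT}).\qquad∎$$

### Proof of Theorem 4

Choose a large absolute constant $K$, and then choose $c$ sufficiently small in terms of $K$. The conditions on $L$ force $d\ge c^{-2}$, so $d$ may be assumed large.

We draw $\theta$ from a prior. Call an event *likely* if its probability over $\theta$ and $\mathcal H$ is at least $0.99$. By Markov's inequality, the event $\{\|\theta\|>1\text{ or }\mathcal R_T\le100R\}$ is likely. In each case we show that $\|\theta\|\le1$ and $Z(x)\ge b$ on an intersection of at most ten likely events. Averaging over the prior then gives the required $\theta$.

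Put $W=S-V\theta=\sum_tx_t\varepsilon_t$. If $Vu\ne0$, then
$$Z(Vu)=-\frac{u^\top W}{\sqrt{u^\top Vu}}.\tag{3}$$
The algorithm's selection probabilities, given the observed past, do not involve $\theta$. So the likelihood of $\mathcal H$ is proportional to $\exp(\theta^\top S-\theta^\top V\theta/2)$.

Under the prior $\mathcal N(0,\tau^2I)$, the posterior is thus $\mathcal N(\bar\theta,\Sigma)$, with $\Sigma=(V+\tau^{-2}I)^{-1}$ and $\bar\theta=\Sigma S$. Setting $\xi=\Sigma^{-1}(\bar\theta-\theta)$ gives
$$W=\tau^{-2}\theta+\xi,\qquad \xi\mid\mathcal H\sim\mathcal N(0,V+\tau^{-2}I).\tag{4}$$

**Case (a).** Let $N_i$ be the number of pulls of $e_i$. Put
$$n=\frac{T}{K^2L^2d},\qquad \lambda=\frac{dn}{800KR}=\frac{\sqrt T}{800K^3L^3\sqrt d}.$$
Let $-\theta_1,\dots,-\theta_d$ be independent exponential variables with rate $\lambda$. Our assumptions give $4\le n\le T/2$ and $\lambda\ge d^{3/4}$. Hence
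$$\mathbb P[\|\theta\|>1/2]\le de^{-\lambda/(2\sqrt d)}\le d^{-2}.$$
Call arm $i$ *rare* if $N_i\le n$.

*Step 1: the posterior bias.* Given $\mathcal H$, the coordinates of $\theta$ are independent, with densities
$$p_i(z)\propto\exp\big((S_i+\lambda)z-N_iz^2/2\big),\qquad z\le0 .$$
Put $b_i=p_i(0)$. Integrating $p_i'$ gives the first formula below. The second holds because truncating a normal law to a half-line does not increase its variance:
$$\mathbb E[W_i\mid\mathcal H]=b_i-\lambda,\qquad \operatorname{Var}(W_i\mid\mathcal H)\le N_i.\tag{5}$$
If $N_i=0$, then $W_i=0$ and $b_i=\lambda$, so (5) still holds. By Bayes' formula, for every event $E$ of the history,
$$\mathbb E[b_i\mathbb 1_E]=\lambda\,\mathbb P[E\mid\theta_i=0].\tag{6}$$

*Step 2: an arm of mean zero is seldom rare.* Fix $\theta$ with nonpositive coordinates, $\theta_i=0$ and $\|\theta\|\le1/2$. Let $\theta'=\theta+e_i/\sqrt n$, which lies in the unit ball. Under $\theta'$, if $i$ is rare, the regret is at least $T/(2\sqrt n)=KR/2$. Thus
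$$\mathbb P_{\theta'}[N_i\le n]\le p:=\sup_{\|\vartheta\|\le1}\mathbb P_\vartheta[\mathcal R_T\ge KR/2]\le2/K.$$
The likelihood ratio of $\theta$ to $\theta'$ is $\Lambda=\exp(-W_i'/\sqrt n-N_i/(2n))$, where $W_i'=S_i-N_i\theta_i'$. Under $\theta'$, the variable $\Lambda^2e^{-N_i/n}$ is the terminal value of an exponential martingale with mean one. Hence $\mathbb E_{\theta'}[\Lambda^2\mathbb 1\{N_i\le n\}]\le e$, and Cauchy–Schwarz gives $\mathbb P_\theta[N_i\le n]\le\sqrt{ep}$. By (6),
$$\mathbb E\sum_{i\text{ rare}}b_i\le\lambda d\big(\sqrt{ep}+d^{-2}\big).\tag{7}$$

*Step 3: many arms are rare.* The gaps of the $d-1$ suboptimal arms are independent exponential variables with rate $\lambda$. Since $e^{-1/2}>0.6$, it is likely that at least $d/2$ gaps exceed $1/(2\lambda)$. Any such arm with $N_i>n/K$ contributes more than $400R/d$ to the regret. So when $\mathcal R_T\le100R$, at least $d/4$ arms have $N_i\le n/K$.

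*Step 4: conclusion.* Let $u$ be the indicator vector of the rare arms, and take $x=Vu$. By (7), it is likely that $\sum_{\text{rare}}b_i\le\lambda d/8$. With Step 3 and (5), this gives $\mathbb E[u^\top W\mid\mathcal H]\le-\lambda d/8$. In particular, $x\ne0$. The conditional variance of $u^\top W$ is at most $u^\top Vu\le dn$. By Chebyshev's inequality and (3), on one more likely event,
$$Z(x)\ge\frac{\lambda\sqrt d}{8\sqrt n}-10=\frac{\sqrt d}{6400K^2L^2}-10\ge\frac{c\sqrt d}{L^2}.$$

Under the additional hypothesis, $p\le1/T\le d^{-4}$. By (7), it is then likely that every rare arm has $b_i\le\lambda/4$. This forces all $N_i>0$. By (6), it is also likely that $\sum_ib_i\le100\lambda d$. Put $D=\sum_i1/N_i$, so that $D\ge Kd/(4n)$ by Step 3. Then
$$\mathbb E\Big[\sum_i\frac{W_i}{N_i}\,\Big|\,\mathcal H\Big]\le-\lambda D+\frac{\lambda D}4+\frac{100\lambda d}{n}\le-\frac{\lambda D}2 .$$
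The conditional variance is at most $D=\|\mathbf 1\|_{V^{-1}}^2$. On one more likely event, $Z(\mathbf 1)\ge\lambda\sqrt D/2-10\ge c\sqrt d/L^2$. Rescaling $x$ does not change $Z(x)$.

**Case (b).** Use the Gaussian prior with $\tau=KL\sqrt{d/T}=KR/T$. It is likely that $\|\theta\|\le1$, since $d\tau^2\le K^2c^2/d$.

Here $V=\operatorname{diag}(N_i)$ with $m\le N_i\le2m$. Also $dm\ge T/4$ and $1\le\tau\sqrt m\le KL$. Let $N_i^*=2m$ if $\theta_i>0$, and $N_i^*=m$ otherwise. Then $\mathcal R_T=\sum_i|\theta_i|\,|N_i-N_i^*|$, and so
$$\sum_i\frac{\theta_i}{N_i}\le\sum_i\frac{\theta_i}{N_i^*}+\frac{\mathcal R_T}{m^2}.$$
The terms $\theta_i/N_i^*$ are independent, with mean $-\tau/(2m\sqrt{2\pi})$ and variance at most $\tau^2/m^2$. It is therefore likely that their sum is at most $-\tau d/(6m)$. Moreover, $100R/m^2\le\tau d/(12m)$ for $K\ge4800$. On these events,
$$\mathbf 1^\top V^{-1}\theta\le-\frac{\tau d}{12m}.$$

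By (4), given $\mathcal H$, the variable $\mathbf 1^\top V^{-1}\xi$ is centered normal with variance at most $2\|\mathbf 1\|^2_{V^{-1}}$. Since $\|\mathbf 1\|_{V^{-1}}\le\sqrt{d/m}$, on one more likely event,
$$Z(\mathbf 1)\ge\frac{\sqrt d}{12\tau\sqrt m}-4\ge\frac{\sqrt d}{12KL}-4\ge\frac{c\sqrt d}L.$$

**Case (c).** Use the same Gaussian prior, so that now $\tau\sqrt d=KR/T$. It is likely that $\tau^2d/4\le\|\theta\|^2\le2\tau^2d\le1$.

Without forced pulls, let $B$ be the projection onto the eigenspaces of $V$ with eigenvalue at most $2T/d$. With forced pulls, let $B=\frac T{2d}V^{-1}$. In both cases $B$ commutes with $V$. Since $\operatorname{tr}V\le T$, it satisfies
$$0\preceq B\preceq I,\qquad BV\preceq\frac{2T}dI,\qquad\operatorname{tr}B\ge\frac d2 .$$
We take $x=VB\theta$, which is a positive multiple of $\theta$ in the forced case.

Let $\bar x$ be the average arm over the $T'\ge T/3$ unforced rounds. From $V\succeq T'\bar x\bar x^\top$ we get $\bar x^\top B\bar x\le6/d$. Also $\mathcal R_T=T'(\|\theta\|-\theta^\top\bar x)$. When $\mathcal R_T\le100R$, this gives
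$$\Big\|\frac\theta{\|\theta\|}-\bar x\Big\|^2\le\frac{2\mathcal R_T}{T'\|\theta\|}\le\frac{1200}K .$$
Therefore
$$\theta^\top B\theta\le2\|\theta\|^2\Big(\frac6d+\frac{1200}K\Big)\le\frac{\tau^2d}{16}.$$

Put $g=\Sigma^{1/2}\xi$, which is standard normal given $\mathcal H$. Using (4) and $\theta=\bar\theta-\Sigma\xi$,
$$\theta^\top BW=\tau^{-2}\theta^\top B\theta+\bar\theta^\top B\xi-g^\top Bg .$$
We bound the three terms.

- The first is at most $d/16$.
- Since $B(V+\tau^{-2}I)B\preceq(3T/d)I$ and $\mathbb E\|\bar\theta\|^2\le d\tau^2$, the second has mean square at most $3T\tau^2=3K^2L^2d$. As $L\le c\sqrt d$, it is likely at most $d/16$.
- Given $\mathcal H$, the form $g^\top Bg$ has mean at least $d/2$ and variance at most $2d$. It is likely at least $d/4$.

Hence $\theta^\top BW\le-d/8$. This implies $x\ne0$, because $W$ lies in the range of $V$. Finally, $\theta^\top BVB\theta\le(2T/d)\,\theta^\top B\theta\le K^2L^2d$. By (3), $Z(x)\ge\sqrt d/(8KL)$. ∎

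### Proof of Theorem 1

For the upper bounds, apply Theorems 2 and 3 with failure probability $1/T$. The failure event adds at most 2 to the expected regret, and $d^2\le\sqrt T$.

For the lower bounds, let $R$ be the worst-case expected regret of an algorithm with distortion $(\mu,\delta)$. Put $R_0=\sqrt{dT}$ in the first two rows and $R_0=d\sqrt T$ in the third. The classical lower bounds for Gaussian multi-armed bandits and for the unit ball give $R=\Omega(R_0)$ (Lattimore and Szepesvári 2020, Theorems 15.2 and 24.2).

Let $L=\max(1,R/R_0)$, so that $R=\Omega(LR_0)$. If $L$ exceeds the range allowed in Theorem 4, the claim follows from $\mu\ge1$. Otherwise, apply Definition 1 to $F=\{Z(x)\ge b\}$ with $\alpha=\Phi(-b)$. This gives $0.9\le\Phi(\mu-b)+1/4$, and hence $\mu\ge b$. So $L=\Omega(d^{1/4}/\sqrt\mu)$ in the first row and $L=\Omega(\sqrt d/\mu)$ in the other two. ∎

### Proof of Corollary 1

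By scaling, take $x=\mathbf 1$. We have $|x^\top V^{-1}x_t|\le1/m$. Except with probability $2/T$, we also have $\sum_t\hat\varepsilon_t^2\le\sum_t\varepsilon_t^2\le2T$. Hoeffding's inequality then gives
$$\hat q(x,1-\alpha)\le\sqrt{4T\ln(1/\alpha)}\,/\,m\le\sqrt{32\ln(1/\alpha)}\,\|x\|_{V^{-1}},$$
where we used $T\le4dm$ and $\|x\|_{V^{-1}}^2\ge d/(2m)$. This is less than $b\|x\|_{V^{-1}}$, so Theorem 4(b) proves the claim. ∎

### Proof of Theorem 5

Use the prior and notation of Case (b), and put
$$Y=-\frac1{\sqrt d}\sum_i\frac{W_i}{\sqrt{N_i}}.$$
Under every fixed design, $Y$ is standard normal. Under the algorithm, for every $\theta$, we have $\mathbb E_\theta Y^2\le\sum_i\mathbb E_\theta W_i^2/m\le2d$.

For $\|\theta\|\le1$, Definition 1 gives $\mathbb P_\theta[Y\ge z]\le\Phi(\mu-z)+1/T$ for all real $z$. Let $M=\sqrt{dT}$. Integrating over $z\in[-M,M]$ shows that $Y$ clipped to this interval has mean at most $\mu+2M/T$. Clipping changes the mean by at most $2d/M$, so $\mathbb E_\theta Y\le\mu+4\sqrt{d/T}$. Since $\mathbb P[\|\theta\|>1]\le d\tau^2$, averaging over the prior gives
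$$\mathbb EY\le\mu+4\sqrt{d/T}+\sqrt{2d}\,d\tau^2.\tag{8}$$

For a lower bound on $\mathbb EY$, note that $\mathcal R_T\le T\|\theta\|/\sqrt d$ always. The event $\|\theta\|>1$ thus contributes at most $T\sqrt d\,\tau^2\le R$ to the Bayes regret, when $c$ is small. So $\mathbb E\mathcal R_T\le2R$. We also have
$$\mathbb E\frac{\theta_i}{\sqrt{N_i^*}}\le-\frac{0.11\,\tau}{\sqrt m},\qquad\Big|\frac1{\sqrt{N_i}}-\frac1{\sqrt{N_i^*}}\Big|\le\frac{|N_i-N_i^*|}{2m^{3/2}}.$$
By (4) and $R\le4\tau dm/K$,
$$\mathbb EY=-\frac1{\tau^2\sqrt d}\sum_i\mathbb E\frac{\theta_i}{\sqrt{N_i}}\ge\frac1{\tau^2\sqrt d}\Big(\frac{0.11\,d\tau}{\sqrt m}-\frac R{m^{3/2}}\Big)\ge\frac{\sqrt d}{10KL}.$$
Because $L^3d^2\le c^3T$, each of the last two terms of (8) is at most $\sqrt d/(40KL)$. Hence $\mu\ge\sqrt d/(20KL)$. ∎
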